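# Kernel Mean Matching Without a Kernel Size

Claude

*Autonomous unpublished manuscript*

Kernel mean matching corrects covariate shift by reweighting a training sample until its mean in a reproducing kernel Hilbert space is close to that of a test sample. Gretton et al. [2009] left open how to choose the kernel size. We answer this question for bounded density ratios, up to logarithmic factors. No single size is adequate: for $s$-smooth functions on a ball in $\mathbb R^d$, the best size leaves a worst-case bias of order $n^{-s/(s+d)}$, however it is selected. The remedy is to add Gaussian kernels of all sizes, dividing each by the number of boxes of that size which the test points occupy. The resulting quadratic program uses no labels, yet attains every polynomial rate that any estimator can attain under an unknown shift. This holds separately for each test distribution on $\mathbb R^d$, with no regularity conditions, and simultaneously for isotropic, anisotropic, additive and mixed smoothness classes. With a small explicit ridge term, the weights also converge to the density ratio.

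## 1 Introduction

Suppose that labeled training points are drawn from a distribution $P$, and that we need the average of a label or a loss under another distribution $Q$, from which only unlabeled points are available. Kernel mean matching (KMM) [Huang et al., 2007, Gretton et al., 2009] finds training weights by a quadratic program. The weights never see the labels, so they can be computed once and used for many tasks.

Gretton et al. used a Gaussian kernel, and took its size either from the learning algorithm or from the median distance between points. They identified the optimal choice as an open question. There are three obstacles to answering it.

1. The objective is a different norm for each size, so its values are not directly comparable.
2. The right size appears to depend on the smoothness of the regression function, and on which coordinates it involves. Neither is visible without labels.
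3. The test distribution may have clusters, low dimensional parts and heavy tails, each with its own scale.

For a fixed kernel, Yu and Szepesvári [2012] proved root-$n$ rates when the regression function lies in the kernel's Hilbert space. For a Gaussian kernel and finite smoothness their rate is logarithmic. Hirshberg et al. [2019] proved efficiency of a penalized version, again for functions in the Hilbert space. Selection procedures have been based on the fit of a density ratio model [Sugiyama et al., 2008] or on the labels [Kallus, 2020].

Outside kernel methods, nearest neighbor weights exploit Lipschitz smoothness [Reygner and Touboul, 2020]. Higher smoothness and unbounded supports have been treated under regularity conditions on the distributions [Holzmann and Meister, 2024, Viel, 2026]. For regression with smoothness at most one, Pathak et al. [2022] obtain minimax rates over families of distributions defined by the masses of balls. We know of no earlier reweighting method shown to be rate optimal for each individual test distribution and every order of smoothness.

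We show that KMM has this property when it is run with an explicit mixture of Gaussian kernels. Let $R(i)$ be the minimax risk with $i$ training points, for an estimator that is told both $Q$ and the smoothness class. Our main result, Corollary 8, reads

$$\text{risk of KMM with } n \text{ training points}\ \le\ \mathrm{polylog}(n)\cdot\frac1n\sum_{i=1}^nR(i)\qquad\text{for every }Q .$$

We also determine the worst-case bias of KMM for every single size. This shows that no rule for selecting one size has a comparable guarantee (Theorem 10). Sums of Gaussian kernels are a familiar heuristic [Li et al., 2015]. Our contribution is the choice of coefficients and the proof of its optimality.

**Assumption 1** *The samples $x_1,\dots,x_n\sim P$ and $z_1,\dots,z_m\sim Q$ in $\mathbb R^d$ are iid and independent of each other. The ratio $\beta=dQ/dP$ exists and takes values in $[0,b]$. The labels are $y_i=f(x_i)+\varepsilon_i$. Given all covariates, the $\varepsilon_i$ are independent and centered, with variance at most one.*

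Section 2 describes the weights and the function classes. Section 3 constructs the kernel and bounds the bias. Section 4 gives the lower bound and the risk estimates. Section 5 treats a single size, and Section 6 works out examples. The longer proofs are collected in Section 8.

## 2 Sample Reweighting

### 2.1 Weights and bias

Fix $B\ge4b$ and set

$$\mathcal W=\Big\{w\in[0,B]^n:\sum_iw_i=n\Big\},\qquad N=\min(m,\lfloor n/B\rfloor),\qquad \ell=\log N .$$

We assume $N\ge3$. Writing $\nu(f)=\int f\,d\nu$, define the residual measure and the bias over a class $\mathcal F$ by

$$\nu_w=\frac1m\sum_j\delta_{z_j}-\frac1n\sum_iw_i\delta_{x_i},\qquad D_{\mathcal F}(w)=\sup_{f\in\mathcal F}|\nu_w(f)| .$$

If $\mathcal F$ contains the conditional expected losses of a family of predictors, then $D_{\mathcal F}$ bounds the bias of all their reweighted risks at once. Gretton et al. [2009, Lemma 1.7] bound this quantity for losses that are linear in the kernel's features.

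Constants $c,C$ depend only on $d$ and the class, unless stated otherwise. We write $X\lesssim Y$ for $X\le C(\log N)^CY$, with $n$ in place of $N$ in statements that involve only $n$. In particular, **the constants never depend on $P$ or $Q$**.

### 2.2 Smoothness classes

Let $\mathcal C^s$ be the Hölder ball on $\mathbb R^d$. Its members have all derivatives of order at most $\lceil s\rceil-1$ bounded by one, and those of top order are Hölder with exponent $s-\lceil s\rceil+1$ and constant one.

A *size* is a vector $\sigma\in(0,\infty]^d$. We write $x/\sigma$ for coordinatewise division, so that $\sigma_i=\infty$ discards coordinate $i$. Let $\mathcal S=\{\infty,1,\frac12,\frac14,\dots\}^d$. A bounded continuous function is *band-limited* if its Fourier transform is supported in $[-1,1]^d$.

**Definition 2** *A class $\mathcal F$ has profile $\Omega:\mathcal S\to[0,\infty)$, $\Omega\not\equiv0$, if there are constants $A,r,\delta>0$ such that $\Omega(\sigma)\le A\min(1,\sigma_1,\dots,\sigma_d)^\delta$ and:*

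*(a) every $f\in\mathcal F$ can be written as $f(x)=\sum_{\sigma\in\mathcal S}g_\sigma(x/\sigma)$, with $g_\sigma$ band-limited and $\|g_\sigma\|_\infty\le A\Omega(\sigma)$;*

*(b) $A^{-1}\Omega(\sigma)g(\cdot/\sigma)\in\mathcal F$ for all $\sigma\in\mathcal S$ and $g\in\mathcal C^r$.*

This is the classical description of smoothness by band-limited pieces [Nikol'skii, 1975]. To verify it, take a Schwartz function on $\mathbb R$ whose Fourier transform is supported in $[-1,1]$ and equals one near zero. Let $S_\sigma$ convolve with its dilate of width $\sigma_i$ in each coordinate $i$. Suppose $f$ lies in the one-dimensional ball $\mathcal C^{s_i}$ along every line parallel to axis $i$, for each $i$. Taylor's formula and the vanishing moments give

$$\|f-S_\sigma f\|_\infty\le C\sum_i\sigma_i^{s_i}.\tag{1}$$

Telescoping along $\sigma(j)_i=2^{-\lfloor j/s_i\rfloor}$, $j\ge0$, proves (a) with $\Omega(\sigma(j))\asymp2^{-j}$ and $\Omega=0$ elsewhere. Property (b) follows by differentiation.

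In particular, $\mathcal C^s$ has profile $\Omega(h,\dots,h)=h^s$ for dyadic $h\le1$. Sums of $\mathcal C^s$ functions of $k$ coordinates each have profile $h^s$ at the sizes with $k$ entries $h$ and all others infinite. Functions with $|\partial^\alpha f|\le1$ for all $\alpha\in\{0,1\}^d$ have profile $\prod_i\sigma_i$ at finite sizes, by telescoping in each coordinate separately.

## 3 Distribution Matching at All Sizes

### 3.1 The kernel

Let $k_\sigma(x,x')=\exp(-\frac12|(x-x')/\sigma|^2)$ and $\|\nu\|_\sigma^2=\iint k_\sigma\,d\nu\,d\nu$. Partition $\mathbb R^d$ into unit lattice cubes. Let $K(\sigma)$ be the number of cubes that contain one of $z_1/\sigma,\dots,z_N/\sigma$. Let $\mathcal S_N$ consist of the $\sigma\in\mathcal S$ whose entries are all at least $2^{-\lceil\ell^2\rceil}$. Our kernel is

$$k_*=\sum_{\sigma\in\mathcal S_N}\frac{k_\sigma}{K(\sigma)+\ell}.\tag{2}$$

With $\|\cdot\|_*$ the corresponding norm, let $\hat w$ be any measurably chosen solution of

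$$\underset{w\in\mathcal W}{\text{minimize}}\quad\|\nu_w\|_*^2+\frac{\lambda}{nB}\sum_iw_i^2,\qquad\text{where }0\le\lambda\le\frac{\ell^{5d+1}}{N^2}.\tag{3}$$

For $\lambda=0$ this is the original KMM program with exact normalization. The ridge term is needed only in Theorem 9.

Write $Q^\sigma$ for the image of $Q$ under $x\mapsto x/\sigma$, and likewise for other measures. Define

$$\kappa_N(\sigma)=\sum_{\text{unit cubes }I}\min\big(1,NQ^\sigma(I)\big),\qquad \Gamma(N)=\sup_{\sigma\in\mathcal S}\frac{\Omega(\sigma)\kappa_N(\sigma)}{N}.\tag{4}$$

Then $1\le\kappa_N\le N$ and $\kappa_N/2\le\mathbf EK\le\kappa_N$. The quantity $\Gamma$ will govern both the upper and the lower bound.

### 3.2 Convergence of the reweighted means

The importance weights $\beta(x_i)$ typically leave a residual of order $N^{-1/2}$ in each norm $\|\cdot\|_\sigma$. We need the smaller order $\sqrt{\kappa_N(\sigma)}/N$, for all sizes at once. The first step concerns two samples from the same distribution.

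**Lemma 3** *Let $u_1,v_1,\dots,u_N,v_N$ be iid in the unit ball of a separable Hilbert space, and let $0<\eta\le1/3$. There are weights $a_t\in[1-\eta,1+\eta]$, depending on these vectors, such that for every fixed vector $e$,*

$$\mathbf E\Big\langle\sum_t(v_t-a_tu_t),e\Big\rangle^2\le C_\eta\,\ell\,\|e\|^2 .$$

The construction is a linear relative of the self-balancing walk of Alweiss et al. [2021]. As in kernel thinning [Dwivedi and Mackey, 2024], we apply it to square roots of the kernels of interest.

**Lemma 4** *Fix $0<\eta\le1/3$ and any set of $L$ sizes. There is a $w^\circ\in\mathcal W$, depending on the covariates and on $\beta$, such that each of these sizes satisfies*

$$\mathbf E\|\nu_{w^\circ}\|_\sigma^2\le C_\eta L\,\ell^{1+d/2}\,\frac{\kappa_N(\sigma)}{N^2}.$$

*Moreover, $w_i^\circ\le(1+\eta)(1-\eta)^{-2}\beta(x_i)+p$ for all $i$, where $p\in[0,1]$ is random and $\mathbf Ep\le e^{-2\eta^2N}$.*

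For one given kernel, Hayakawa [2026] and Neumayer et al. [2026] show that positive weights on random points can beat the Monte Carlo rate. Smirnov and Vershynin [2025] obtain a related effect for boxes by discarding points from both samples. Lemma 4 keeps every test point, and its dependence on $\kappa_N(\sigma)$ explains the coefficients in (2).

The next lemma converts kernel norms into bias. Let $\Delta_\sigma(w)$ be the supremum of $|\nu_w^\sigma(g)|$ over band-limited $g$ with $\|g\|_\infty\le1$.

**Lemma 5** *For every size $\sigma$ and every data-dependent $w\in\mathcal W$,*

$$\mathbf E\Delta_\sigma(w)\lesssim\sqrt{\kappa_N(\sigma)}\;\mathbf E\|\nu_w\|_\sigma+\kappa_N(\sigma)/N .$$

These three lemmas are proved in Section 8. Together they give the upper bound.

**Theorem 6** *Under Assumption 1, for every class $\mathcal F$ with a profile,*

$$\mathbf ED_{\mathcal F}(\hat w)\lesssim\Gamma(N).$$

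**Proof:** The count $K=K(\sigma)$ is the number of distinct values in an iid sample. It is therefore self-bounding, and

$$\Pr\{|K-\mathbf EK|\ge t\}\le2\exp\big(-t^2/(2\mathbf EK+2t/3)\big)$$

[Boucheron et al., 2013, Sections 3.3 and 6.7]. Since $|\mathcal S_N|\le C\ell^{2d}$, there is an event $\mathcal E$ of probability at least $1-C/N$ on which $K(\sigma)+\ell\asymp\kappa_N(\sigma)+\ell$ for all $\sigma\in\mathcal S_N$. Lemma 4, applied to $\mathcal S_N$, gives

$$\mathbf E\big[1_{\mathcal E}\|\nu_{w^\circ}\|_*^2\big]\le C_\eta\,\ell^{1+9d/2}/N^2.\tag{5}$$

Take $\eta=1/3$. The penalty in (3) is at most $\lambda$ on $\mathcal W$, so optimality implies

$$\|\nu_{\hat w}\|_\sigma^2\le(K(\sigma)+\ell)\big(\|\nu_{w^\circ}\|_*^2+\lambda\big).$$

Off $\mathcal E$ we use $\|\nu_{\hat w}\|_\sigma\le2$. It follows that

$$\mathbf E\|\nu_{\hat w}\|_\sigma\lesssim\sqrt{\kappa_N(\sigma)}/N\qquad(\sigma\in\mathcal S_N).\tag{6}$$

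By Lemma 5, $\mathbf E\Delta_\sigma(\hat w)\lesssim\kappa_N(\sigma)/N$. Definition 2(a) now gives

$$\mathbf ED_{\mathcal F}(\hat w)\le A\sum_{\sigma\in\mathcal S_N}\Omega(\sigma)\,\mathbf E\Delta_\sigma(\hat w)+2A\sum_{\sigma\in\mathcal S\setminus\mathcal S_N}\Omega(\sigma).$$

The first sum is $\lesssim\Gamma(N)$. The second is at most $C\sum_{j>\ell^2}j^{d-1}2^{-\delta j}\le C/N\le C\,\Gamma(N)$. ∎

## 4 Risk Estimates

### 4.1 Optimality for each test distribution

We estimate $Q(f)$ by $\hat\theta=\frac1n\sum_i\hat w_iy_i$. Its noise term has conditional variance at most $B/n$, and the test average of $f$ has variance at most $C/m$. Theorem 6 therefore gives

$$\sup_{f\in\mathcal F}\mathbf E|\hat\theta-Q(f)|\lesssim\Gamma(N)+N^{-1/2}.\tag{7}$$

For a benchmark, fix $Q$ and $\mathcal F$, take standard normal noise, and put

$$R(n)=\inf_T\ \sup_{P:\,Q\le2P}\ \sup_{f\in\mathcal F}\ \mathbf E|T-Q(f)| .$$

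Here $T$ ranges over all estimators, possibly randomized, based on $n$ labeled training points. It may use the labels in any way. It may also depend on $\mathcal F$ and $Q$, so a test sample would be of no further use to it.

**Theorem 7** *For every probability distribution $Q$ on $\mathbb R^d$, every class with a profile, and every $n\ge3$,*

$$\Gamma(n)+n^{-1/2}\lesssim\frac1n\sum_{i=1}^nR(i).$$

The proof locates many regions of small mass under the given $Q$. It then correlates the sign of $f$ on each region with the training mass there, in a way that the sample cannot detect. This last step adapts the moment matching method of Wu and Yang [2019], which Zeng et al. [2024] used for treatment effects with discrete covariates.

Combining the two bounds yields our main result.

**Corollary 8** *Let $m\ge n$. For every $Q$, every $P$ with $Q\le(B/4)P$, and every class $\mathcal F$ with a profile,*

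$$\sup_{f\in\mathcal F}\mathbf E|\hat\theta-Q(f)|\lesssim\frac Bn\sum_{i=1}^nR(i).$$

*In particular, for fixed $B$, if $R(n)=O(n^{-a})$ then the risk of KMM is $O(n^{-a}\log^Cn)$.*

**Proof:** The function $N\mapsto N\Gamma(N)$ is nondecreasing, and $n/(2B)\le N\le n$. Hence $\Gamma(N)+N^{-1/2}\le2B(\Gamma(n)+n^{-1/2})$. Now apply (7) and Theorem 7. For the last claim, Theorem 7 forces $a\le1/2$, so averaging preserves the order $n^{-a}$. ∎

One vector of weights serves all classes. Taking $B=\log n$ removes the last parameter. This choice eventually covers every bounded ratio, and costs one more logarithm.

### 4.2 Convergence of the weights

Gretton et al. point out that their bounds do not show the weights to be close to the density ratio. With the largest ridge term allowed in (3), they are.

**Theorem 9** *Fix $P$, $Q$ and $B$, let $n,m\to\infty$, and take $\lambda=\ell^{5d+1}/N^2$. Then $\frac1n\sum_i(\hat w_i-\beta(x_i))^2\to0$ in probability. If also $\Gamma(N)=O(N^{-a})$ for some $a>1/2$, then for each $f\in\mathcal F$,*

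$$\hat\theta-Q(f)=\frac1n\sum_i\beta(x_i)\varepsilon_i+\frac1m\sum_j\big(f(z_j)-Q(f)\big)+o_P(N^{-1/2}).$$

This is the expansion of a semiparametrically efficient estimator [Hahn, 1998, Hirshberg et al., 2019]. No smoothness of $\beta$ is required.

## 5 The Limits of a Single Kernel Size

We now return to the question as originally posed. In this section $\sigma>0$ is a scalar, used in every coordinate, and $\hat w_\sigma$ is any exact minimizer of $\|\nu_w\|_\sigma$ over $\mathcal W$. We take $m=n$ and fix $B\ge8$. Constants may depend on $B$. Put

$$E_n(\sigma)=\min\Big(1,\ \sigma^s+\frac1{n\sigma^d}\Big).$$

**Theorem 10** *Consider distributions on the unit ball with $Q\le2P$.*

1. *For every such pair and every $\sigma$, we have $\mathbf ED_{\mathcal C^s}(\hat w_\sigma)\lesssim E_n(\sigma)$.*
2. *For every large $n$ there are such a pair and a set $\mathcal G\subset\mathcal C^s$ of $O(\log n)$ functions for which, with probability $1-o(1)$,*
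$$\max_{g\in\mathcal G}|\nu_{\hat w_\sigma}(g)|\gtrsim E_n(\sigma)\qquad\text{simultaneously for all }\sigma>0 .$$
*This remains true if the constraint $\sum_iw_i=n$ is relaxed to any interval containing $n$.*

Thus the best single size is $\sigma\approx n^{-1/(s+d)}$. Its worst-case bias $n^{-s/(s+d)}$ cannot be improved by any data-dependent choice. The usual regression bandwidth $n^{-1/(2s+d)}$ gives only $n^{-s/(2s+d)}$, and a constant size gives no uniform polynomial rate. On the same distributions, the kernel (2) has bias $\lesssim n^{-\min(1,s/d)}$.

The gap is also a gap in risk. Suppose $\sigma$ and the minimizer are chosen without labels, so that the law of the residual does not depend on $f$. By part 2, some fixed $g\in\mathcal G$ has $\mathbf E|\nu(g)|\gtrsim n^{-s/(s+d)}$. For $f=g$, Jensen's inequality bounds the risk below by $\mathbf E|\nu(g)|-n^{-1/2}$. Up to logarithms, then, **a single size needs $s\ge d$ for a uniform root-$n$ rate, whereas the mixture needs only $s\ge d/2$.**

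The two terms of $E_n$ have different causes. A narrow kernel cannot match isolated test points, and it misplaces their mass. A wide kernel reacts to one unmatched test point by driving the nearby weights to $0$ or $B$, which destroys the match at finer scales.

## 6 Examples

The table gives the best exponent $a$ in the risk $n^{-a}$, ignoring logarithms, for fixed $B\ge8$ and $m\ge n$. Each entry is attained by (3), and is optimal by Theorem 7.

| Test distribution | Class | Exponent |
|---|---|---|
| Bounded support, on which balls of radius $h\le1$ have mass $\asymp h^k$ | $\mathcal C^s$ | $\min(\frac12,\frac sk)$ |
| Density $\asymp(1+\lvert x\rvert)^{-d-p}$ | $\mathcal C^s$ | $\min(\frac12,\frac sd,\frac p{d+p})$ |
| Bounded density and support | Smoothness $s_i$ in coordinate $i$ | $\min(\frac12,(\sum_i1/s_i)^{-1})$ |
| Bounded density and support | Sums of $k$-variate $\mathcal C^s$ functions | $\min(\frac12,\frac sk)$ |
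| Bounded density and support | Bounded mixed first derivatives | $\frac12$ |

The entries follow from (4). In the first row, $\kappa_N(h,\dots,h)\asymp\min(N,h^{-k})$. In the second, $\kappa_N(h,\dots,h)\asymp N\min(1,(Nh^d)^{-p/(d+p)})$. In the remaining rows, $\kappa_N(\sigma)\asymp\min(N,\prod_i\max(1,1/\sigma_i))$.

The first row includes manifolds and regular fractals. The second shows that heavy tails can limit the rate at every level of smoothness. The last three show that, in fixed dimension, labels are not needed to adapt to the coordinates that matter.

## 7 Conclusion

Selecting one kernel size for KMM loses a power of the sample size in the worst case. Using all sizes, with coefficients read off from the test sample, loses only logarithms in any attainable polynomial rate. This is so even against an estimator designed for the particular test distribution and smoothness class.

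Our results have several limits. They require a bounded density ratio. The benchmark imposes no further structure on $P$, and smoothness of the training distribution can permit faster rates [Robins et al., 2009]. The finite-sample comparison is with the average of $R(1),\dots,R(n)$ rather than with $R(n)$. Finally, the constants and logarithmic powers grow with $d$, and we have not studied numerical performance. If only isotropic classes are of interest, the same proofs apply with the $O(\log^2N)$ isotropic terms of (2).

## 8 Proofs

**Proof of Lemma 3.** Put $\gamma=\eta^2/(36\ell)$ and $g_0=0$, and define

$$a_t=1+\gamma\langle g_{t-1},u_t\rangle,\qquad g_t=g_{t-1}+v_t-a_tu_t=(\mathrm{Id}-\gamma u_t\otimes u_t)g_{t-1}+v_t-u_t .$$

Fix $t$ and $e$ with $\|e\|\le1$. Going backwards, set $e_t=e$ and $e_{j-1}=(\mathrm{Id}-\gamma u_j\otimes u_j)e_j$. Let $\alpha_j=\langle u_j,e_j\rangle$ and $\alpha_j'=\langle v_j,e_j\rangle$. Then $\|e_{j-1}\|^2\le\|e_j\|^2-\gamma\alpha_j^2$, and

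$$\langle g_t,e\rangle=\sum_{j\le t}(\alpha_j'-\alpha_j),\qquad\sum_{j\le t}\alpha_j^2\le1/\gamma .$$

Given the vectors with index greater than $j$, the variables $\alpha_j$ and $\alpha'_j$ are iid in $[-1,1]$. The first sum is therefore a martingale in reversed time, and $\mathbf E\langle g_t,e\rangle^2\le2/\gamma$.

For $|y|\le1/4$ we have $\exp(y)\le1+y+y^2$ and $\exp(-y-3y^2)\le1-y-y^2$. Hence, for $|\theta|\le1/4$, the conditional mean of $\exp(\theta(\alpha'_j-\alpha_j)-3\theta^2\alpha_j^2)$ is at most $(1+M)(1-M)\le1$, where $M$ is the conditional mean of $\theta\alpha_j+\theta^2\alpha_j^2$. It follows that $\mathbf E\exp(\theta\langle g_t,e\rangle)\le\exp(3\theta^2/\gamma)$. Taking $\theta=\pm\eta/6$ gives

$$\Pr\{|\langle g_t,e\rangle|>\eta/\gamma\}\le2\exp(-\eta^2/(12\gamma))=2N^{-3}.$$

Since $u_{t+1}$ is independent of $g_t$, all the $a_t$ lie in $[1-\eta,1+\eta]$ except with probability $2N^{-2}$. On the exceptional event, replace all weights by one. The inner product in the lemma is then at most $2N$ in absolute value. Its second moment is therefore at most $2/\gamma+8$. ∎

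For the next two proofs, let $\phi_a(u)=\exp(-|u-a|^2)$. A Gaussian integral gives

$$\|\nu\|_\sigma^2=(2/\pi)^{d/2}\int\nu^\sigma(\phi_a)^2\,da.\tag{8}$$

We also use

$$V(\sigma):=\int\min\big(1,NQ^\sigma(\phi_a)\big)\,da\le C\ell^{d/2}\kappa_N(\sigma).\tag{9}$$

To see this, bound the integrand by $\sum_I\min(1,NQ^\sigma(I)e^{-\mathrm{dist}(a,I)^2})$. The integral of each term is at most $CNQ^\sigma(I)$, and also at most $C\ell^{d/2}$.

**Proof of Lemma 4.** First consider $2N$ iid points $x'_t,z'_t$ from $Q$. Let $\Psi$ be a feature map for the kernel

$$\frac1{L+1}\Big(1+\sum_\sigma\exp\big(-|(x-x')/\sigma|^2\big)\Big),$$

where the sum is over the given sizes. Then $\|\Psi\|=1$. The constant function one and each function $\phi_a(\cdot/\sigma)$ have the form $\langle\Psi,e\rangle$ with $\|e\|^2\le L+1$.

Apply Lemma 3 to $u_t=\Psi(x'_t)$ and $v_t=\Psi(z'_t)$, and put $\mu=\sum_t(\delta_{z'_t}-a_t\delta_{x'_t})$. Both $\mathbf E\mu(1)^2$ and $\mathbf E\mu^\sigma(\phi_a)^2$ are at most $C_\eta L\ell$. Since $0\le a_t\le2$ and $0\le\phi_a\le1$, the latter is also at most $C(q+q^2)$, where $q=NQ^\sigma(\phi_a)$. Thus it is at most $C_\eta L\ell\min(1,q)$. By (8) and (9),

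$$\mathbf E\|\mu\|_\sigma^2\le C_\eta L\ell^{1+d/2}\kappa_N(\sigma).\tag{10}$$

Rescale the $a_t$ to have sum $N$. This changes $\|\mu\|_\sigma$ by at most $|\mu(1)|$, so (10) persists. Now $a_t\le(1+\eta)/(1-\eta)$.

Return to the actual samples, and introduce auxiliary randomness as follows. Choose $N$ distinct test indices uniformly at random. Accept each training index independently with probability $\beta(x_i)/b$. Declare failure if fewer than $(1-\eta)n/b$ indices are accepted. Since $n/b\ge4N$, Chernoff's bound shows that failure has probability at most $e^{-2\eta^2N}$.

On failure, put $\tilde w_i=1$ for all $i$. Otherwise choose $N$ distinct accepted indices uniformly at random. Conditionally on the accepted and chosen indices, the $2N$ chosen points are iid from $Q$. Give the chosen training points the weights $\tilde w=na_t/N$, and give the others weight zero.

Let $w^\circ$ be the conditional expectation of $\tilde w$ given the covariates. Let $p$ be the conditional probability of failure. The residual $\nu_{w^\circ}$ is the conditional expectation of a measure that equals $\mu/N$ on success and has norm at most 2 on failure. Jensen's inequality and (10) give the first claim.

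On success, an accepted index is chosen with probability at most $Nb/((1-\eta)n)$. Hence

$$w_i^\circ\le p+\frac nN\cdot\frac{1+\eta}{1-\eta}\cdot\frac{\beta(x_i)}b\cdot\frac{Nb}{(1-\eta)n},$$

which is the second claim. The right side is at most $1+3b\le B$, and $\sum_iw_i^\circ=n$. So $w^\circ\in\mathcal W$. ∎

**Proof of Lemma 5.** Take a smooth compactly supported function equal to one near $[-1,1]^d$, and divide it by the Fourier transform of $\phi_0$. The quotient is the Fourier transform of a Schwartz function. Convolving with this function shows that every band-limited $g$ can be written as $g=\int v(a)\phi_a\,da$ with $\|v\|_\infty\le C\|g\|_\infty$. Therefore

$$\Delta_\sigma(w)\le C\int|\nu_w^\sigma(\phi_a)|\,da=2C\int\big(\nu_w^\sigma(\phi_a)\big)_+\,da .$$

The equality holds because $\nu_w$ has total mass zero.

The set $\{a:NQ^\sigma(\phi_a)>1\}$ has volume at most $V(\sigma)$. By Cauchy–Schwarz and (8), it contributes at most $C\sqrt{V(\sigma)}\,\|\nu_w\|_\sigma$. Elsewhere, since $w\ge0$, the integrand is at most $\frac1m\sum_j\phi_a(z_j/\sigma)$. The expected integral of this over the complement is at most $V(\sigma)/N$. Apply (9). ∎

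The lower bound rests on the following explicit construction.

**Lemma 11** *For each integer $L\ge2$ there is a random pair $(\zeta,\xi)$, with $\xi\in\{\pm1\}$, such that*

$$\zeta\ge\frac1{100L},\qquad\mathbf E\zeta\le\frac1{50},\qquad\mathbf E\xi\ge\frac19 .$$

*If $Z$ is conditionally Poisson with mean $\zeta$, the laws of $(Z,\xi1_{Z>0})$ and $(Z,-\xi1_{Z>0})$ are within total variation distance $2^{-L}$.*

**Proof:** For $-L<i\le L$, put $h_i=1+L^2(1-\cos(\pi i/L))$. Then $h_i\ge1+2i^2$, so $H=\sum_i1/h_i$ lies in $[1,3]$. Draw $i$ with probability $1/(Hh_i)$, and set $\zeta=h_i/(100L)$ and $\xi=(-1)^i$.

We have $1/(100L)\le\zeta\le0.03L$ and $\mathbf E\zeta=1/(50H)$. Since $h_i$ increases with $|i|$, the alternating series bound gives $\mathbf E\xi\ge(1-2/h_1)/H\ge1/9$.

For $1\le j\le L$, the moment $\mathbf E[\xi\zeta^j]$ is proportional to $\sum_i(-1)^ih_i^{j-1}$. This vanishes, because $h_i^{j-1}$ is a trigonometric polynomial of degree less than $L$ in $\pi i/L$. Expanding $e^{-\zeta}$, the total variation distance is

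$$\sum_{k\ge1}\frac{|\mathbf E[\xi e^{-\zeta}\zeta^k]|}{k!}\le\sum_{j>L}\frac{(0.06L)^j}{j!}\le\sum_{j>L}(0.06e)^j\le2^{-L}.\qquad∎$$

**Proof of Theorem 7.** By Definition 2(b), $\mathcal F$ contains all sufficiently small constants. Le Cam's two-point bound, with $P=Q$ and $f=\pm c/\sqrt n$, gives $R(n)\ge c'/\sqrt n$. As $R$ is nonincreasing, this handles the term $n^{-1/2}$.

Now fix $\sigma$ with $\Omega(\sigma)>0$, and put $\kappa=\kappa_n(\sigma)$. We must show that $\Omega(\sigma)\kappa\lesssim\sum_{i\le n}R(i)$. This is immediate whenever $\kappa\lesssim1$. Otherwise it suffices to find $n'\le n$ with $n'R(n')\gtrsim\Omega(\sigma)\kappa$.

*Step 1: cubes with light neighborhoods.* Put $q_I=\max(Q^\sigma(I),1/n)$, so that $\kappa=\sum_IQ^\sigma(I)/q_I$. Call $I$ stable if every cube touching it has mass at most $2q_I$.

From an unstable cube, move to a neighbor that violates this condition, and repeat. Each move at least doubles $q_I$. Within $\log_2n$ moves we therefore reach a stable cube, whose term in $\kappa$ equals one. Each such cube is reached from at most $(2\log_2n+1)^d$ cubes. Consequently

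$$\kappa\lesssim\sum_{I\text{ stable}}Q^\sigma(I)/q_I .$$

Sort the stable cubes by their lattice position modulo 3 and by the dyadic range of $q_I$. Take the group with the largest sum, and pass to a finite subfamily that retains half of that sum. Let $I^*$ be the cube concentric with $I$ and three times as wide. We obtain a number $t\ge1/n$ and a finite family for which the $I^*$ are disjoint and

$$Q^\sigma(I^*)\le t,\qquad\sum_IQ^\sigma(I)\gtrsim t\kappa .$$

*Step 2: blocks.* Let $L=\lceil\log_2(50n)\rceil$ and $n'=\lfloor1/(4000tL)\rfloor\le n$. Step 1 gives $\kappa\lesssim1/t$, so we may assume $n'\ge1$. Then $n'\gtrsim1/t$.

Merge the $I^*$ greedily into at most $1+1/t$ blocks, each of mass at most $2t$. Keep the $n'$ blocks whose inner cubes have the largest total mass, or all blocks if there are fewer. Discard any of mass zero. Let $G_j$ be the preimage of block $j$ under $x\mapsto x/\sigma$.

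Fix a smooth bump with values in $[0,1]$ that equals one on a unit cube and is supported inside its triple. Let $\psi_j$ be the sum of its translates over block $j$. By Definition 2(b), for $\alpha=c\,\Omega(\sigma)$ and all signs $\xi_j$,

$$f_\xi=\alpha\sum_j\xi_j\psi_j(\cdot/\sigma)\in\mathcal F .$$

Put $p_j=Q^\sigma(\psi_j)\le2t$ and $S=\sum_jp_j$. We kept a fraction $\gtrsim1$ of the blocks, so $S\gtrsim t\kappa$. We may therefore assume $S\ge32400\,t$.

*Step 3: two priors.* Draw $(\zeta_j,\xi_j)$ independently from Lemma 11. The regression function is $f_\xi$ under the first prior and $-f_\xi$ under the second. Under both, the training distribution is $P=\Lambda/|\Lambda|$, where $|\Lambda|$ denotes total mass and

$$\Lambda=20n'\,Q\big|_{(\bigcup_jG_j)^c}+\sum_j\zeta_j\,Q(\,\cdot\mid G_j).$$

Since $\zeta_j/Q(G_j)\ge1/(200Lt)\ge20n'$, we have $\Lambda\ge20n'Q$. By Markov's inequality, $|\Lambda|\le21n'$ with probability at least $0.98$. In that case $Q\le2P$.

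The sum $\sum_j\xi_jp_j$ has mean at least $S/9$ and variance at most $2tS$. Hence $Q(f_\xi)\ge\alpha S/18$ with probability at least $0.98$.

Observe a Poisson process of intensity $\Lambda$, with noisy labels. It can be simulated from the count in each block together with the sign of the regression function on each occupied block. The simulation uses no other information about the parameters. By Lemma 11, the laws of the observation under the two priors are within total variation distance $n'2^{-L}\le0.02$.

The process has at least $n'$ points with probability at least $0.94$, by Chebyshev's inequality. Given the parameters and this event, $n'$ of its points chosen at random are iid from $P$.

Let $T$ be an estimator for sample size $n'$ with worst-case risk $R_T$. Apply it to these points, and use its sign to decide between the priors. Under either prior the error probability is at most

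$$0.02+0.02+0.06+18R_T/(\alpha S).$$

The two error probabilities sum to at least $0.98$. Thus $R_T\ge\alpha S/50\gtrsim\Omega(\sigma)t\kappa$, and so $n'R(n')\gtrsim\Omega(\sigma)\kappa$. ∎

**Proof of Theorem 9.** Fix $\eta$. By (5), $\|\nu_{w^\circ}\|_*^2=o_P(\lambda)$. Comparing objectives in (3), and using the bound on $w^\circ$ in Lemma 4, gives

$$\frac1n\sum_i\hat w_i^2\le\frac{(1+\eta)^2}{(1-\eta)^4}P(\beta^2)+o_P(1).$$

By (6) with $\sigma=(1,\dots,1)$, we have $\frac1n\sum_i\hat w_ig(x_i)\to P(\beta g)$ in probability for every $g$ in the Hilbert space of $k_\sigma$. This space is dense in $C_0(\mathbb R^d)$, and hence in $L^1(P)$. Since $\hat w_i\le B$, approximating $\beta$ in $L^1(P)$ shows that $\frac1n\sum_i\hat w_i\beta(x_i)\to P(\beta^2)$. Expanding the square and letting $\eta\to0$ proves the first claim.

The remainder in the second claim is $\frac1n\sum_i(\hat w_i-\beta(x_i))\varepsilon_i-\nu_{\hat w}(f)$. The first term is conditionally centered, with conditional variance $o_P(1/n)$. The second is $o_P(N^{-1/2})$ by Theorem 6. ∎

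**Proof of Theorem 10.** For part 1 we may assume $\sigma\le1$, so that $\kappa_N(\sigma)\le C\sigma^{-d}$. By (1), $D_{\mathcal C^s}(w)\le C\sigma^s+C\Delta_\sigma(w)$. Apply Lemma 4 with $L=1$, the optimality of $\hat w_\sigma$, and Lemma 5.

For part 2, redefine $\ell=\lceil\log n\rceil$, and put $T=\ell^2$ and $J=\ell^{24}$. Throughout, $n$ is large and $e_1$ is the first coordinate vector.

*Step 1: the distributions.* A *probe* with center $x_0$ and radius $\rho$ consists of the following atoms, in the coordinates $u=(x-x_0)/\rho$:

- $2J$ *heavy* atoms at $u=\frac j{4J}e_1$, for $1\le j\le2J$, grouped into $J$ consecutive pairs;
- $T$ *light* atoms at $u=\tau_je_1$, where $\tau_j=1+j/T$, for $1\le j\le T$.

Place one large probe at the origin, with radius $1/2$. The *levels* are the dyadic numbers $h\in[n^{-1/d},\ell^{-7}]$. For each level take three cubes $X_h,Y_h^+,Y_h^-$ of side $c/\ell$. Place all these cubes, and one spare point, in $\{x:|x|\le1/4,\ \langle x,e_1\rangle\le-1/8\}$, at mutual distances at least $c/\ell$.

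In the middle of each cube of level $h$, take a grid of spacing $h$ with $K_h\asymp(\ell h)^{-d}$ points. If $h\ge\ell^{30}n^{-1/d}$, put a small probe of radius $h/\ell^3$ at each grid point of $X_h$. Assign masses as follows.

- Each light atom has mass $1/(8n)$ under both $P$ and $Q$.
- The heavy atoms of each level share $P$-mass $\ell^{-2}$ equally, as do those of the large probe. Those with odd $j$ have the same mass under $Q$. Those with even $j$ have $Q$-mass zero.
- Each grid point of $Y_h^+\cup Y_h^-$ has $P$-mass $1/(n\ell^3)$. Under $Q$, those in $Y_h^+$ have the same mass and those in $Y_h^-$ have none.

These masses total $o(1)$. Put the remainder of both distributions on the spare point. Then $Q\le2P$.

*Step 2: the samples.* With probability $1-o(1)$ the following statements all hold, with uniform $o(1)$ terms. We work on this event, which does not involve $\sigma$.

(i) The training count at each heavy atom, and the test count at each odd one, is $1+o(1)$ times its mean. The same is true of the training counts in $Y_h^\pm$ and the test count in $Y_h^+$, whose mean is $\mu_h=K_h/\ell^3$. This follows from Chernoff's bound, since all these means are at least $c\ell^3$.

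(ii) Every probe has a light atom that carries a test point and no training point. Indeed, except with probability $e^{-cT}$, at most $T/2$ training points fall on its light atoms. The test sample then misses all the remaining light atoms with probability at most $e^{-T/16}$. There are at most $n$ probes.

(iii) At each level, all but $\mu_h/\ell$ of the training points in $Y_h^+\cup Y_h^-$ are *alone*, meaning that no other training or test point shares their atom. The expected number of exceptions is at most $4\mu_h/\ell^3$. Markov's inequality and a union bound over the $O(\ell)$ levels give the claim.

*Step 3: optimality conditions.* Fix $\sigma$ and a minimizer $w$. Put $\nu=\nu_w$ and $U(x)=\int k_\sigma(x,x')\,d\nu(x')$. Both $|U|$ and the total variation of $\nu$ are at most $M=1+B$. Moving a little weight from $x_i$ to $x_j$ preserves the sum of the weights. Therefore

$$w_i>0\ \text{ and }\ w_j<B\quad\Longrightarrow\quad U(x_j)\le U(x_i).\tag{11}$$

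So there is a $c_0\in[-M,M]$ such that $w_i=B$ where $U(x_i)>c_0$, and $w_i=0$ where $U(x_i)<c_0$. We use no other property of the constraint on $\sum_iw_i$.

*Step 4: isolated test points.* Suppose that $\sigma\le2h/\ell^3$ for a level $h$. A training point that is alone in $Y_h^\pm$ satisfies $U(x_i)=-w_i/n+O(e^{-\ell^6/8})$. By (11), the weights of any two such points differ by $o(1)$. By (i) and (iii), the total weights in $Y_h^+$ and $Y_h^-$ differ by $o(\mu_h)$.

Choose $g_h\in\mathcal C^s$ equal to $\pm c\ell^{-s}$ on $Y_h^\pm$ and zero at all other atoms. The test points lie only in $Y_h^+$, so

$$\nu(g_h)\ge c\ell^{-s}\mu_h/(2n)\gtrsim1/(nh^d).\tag{12}$$

*Step 5: counting zeros along a probe.* Put $\omega=\rho/\sigma$. Consider either the large probe with $\omega\le\ell^{11}$, or a small probe with $1/2\le\omega\le1$. We claim that $t\mapsto U(x_0+\rho te_1)-c_0$ has at most $\ell^{23}$ zeros in $[0,1]$.

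In the coordinates of the probe, define

$$m_j=\int u_1^j\,e^{-\omega^2|u|^2/2}\,d\nu(u).$$

Let $\tau_*e_1$ be the light atom supplied by (ii). Let $k$ be the least odd integer with $k\ge\ell^3+4\omega^2$, and set

$$q(v)=v^k\prod_{\tau_j\ne\tau_*}(v^2-\tau_j^2).$$

This is an odd polynomial of degree at most $2k$, and the absolute values of its coefficients sum to at most $5^T$.

Integrate $q(u_1)e^{-\omega^2|u|^2/2}$ against $\nu$. The atom $\tau_*e_1$ contributes at least $T^{-T}e^{-2\omega^2}/n$ in absolute value. The other light atoms of this probe contribute zero. The atoms with $|u|\le1/2$ contribute at most $M2^{-k}4^T$.

For the large probe there are no other atoms. For a small probe, all other atoms have $|u|\ge\ell^3/2$, and they contribute at most

$$M\sup_{v\ge\ell^3/2}v^{2k}e^{-v^2/8}\le e^{-\ell^4}.$$

The contribution of $\tau_*e_1$ exceeds twice the sum of the others. Hence $|m_j|\ge e^{-k}$ for some odd $j\le2k$.

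Now consider the entire function

$$H(t)=e^{\omega^2t^2/2}\big(U(x_0+\rho te_1)-c_0\big)=\int e^{\omega^2tu_1-\omega^2|u|^2/2}\,d\nu(u)-c_0e^{\omega^2t^2/2}.$$

It satisfies $|H(t)|\le2Me^{\omega^2|t|^2/2}$. For odd $j$, its $j$th Taylor coefficient is $\omega^{2j}m_j/j!$.

Suppose that $H$ has $Z\ge4k$ distinct zeros in $[0,1]$, and let $\omega_-=\min(1,\omega)$. Divide out these zeros, and apply the maximum principle on the disc of radius $1+4/\omega_-$. This gives

$$\max_{|t|\le1}|H(t)|\le2Me^{13\max(1,\omega^2)}(\omega_-/2)^Z .$$

Since $Z\ge2j$, we have $\omega^{-2j}\omega_-^Z\le1$. Cauchy's estimate then yields

$$e^{-k}\le|m_j|\le2M\,(2k)!\,e^{13\max(1,\omega^2)}\,2^{-Z}.$$

Thus the number of zeros is at most $Ck\log k\le\ell^{23}$, as claimed.

*Step 6: the bias on probes.* Suppose that Step 5 applies to the large probe, or to the probes of one level. Choose $f\in\mathcal C^s$ equal to $\alpha$ at their odd heavy atoms, $-\alpha$ at their even heavy atoms, and zero at all other atoms. Disjoint bumps allow $\alpha=c(\rho/J)^s$. Let $\mu$ be the mean training count of one of these atoms.

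In each probe, all but $\ell^{23}$ pairs have no zero of $U-c_0$ on the closed segment joining them. By Step 3, the training points of such a pair all have weight $0$ or all have weight $B$. By (i), the pair contributes $o(\alpha\mu)$ to $\sum_iw_if(x_i)$.

The exceptional pairs contribute at most $2B\alpha\mu\ell^{23}=o(\alpha\mu J)$ per probe. The sum of $f$ over the test points of a probe is $(1+o(1))\alpha\mu J$. Summing over the probes gives

$$\nu(f)\ge\alpha\ell^{-2}/4\gtrsim\rho^s.\tag{13}$$

*Step 7: all sizes.* Let $\mathcal G$ consist of the functions in Steps 4 and 6. They are deterministic, and there are $O(\ell)$ of them.

If $\sigma\ge\ell^{-11}$, then (13) for the large probe gives a bias $\gtrsim1$. Otherwise choose a dyadic $h$ with $\sigma\ell^3/2<h\le\sigma\ell^3$. Applying (12) at the larger of $h$ and the smallest level gives a bias $\gtrsim\min(1,1/(n\sigma^d))$.

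If $h<\ell^{30}n^{-1/d}$, this is already $\gtrsim1$. If not, level $h$ carries probes with $1/2<\omega\le1$, and (13) also gives a bias $\gtrsim\sigma^s$. In every case, $\max_{g\in\mathcal G}|\nu(g)|\gtrsim E_n(\sigma)$. ∎
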